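\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\theory}{$\mathcal{T}$}
\newcommand{\sub}[1]{t|_{#1}}
\newcommand{\Replay}{\textsc{Replay}}
\newcommand{\Test}{\textsc{Check}}
\newcommand{\Prefix}{\textsc{Prefix}}
\newcommand{\Next}{\textsc{Next}}

\title{Non-Ground Clause Learning Automates Factoring-Free Resolution on Deterministic Horn Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-ground clause learning admits refutations that are exponentially shorter than those obtained by instantiating the input. Simulation results show that short runs exist, but not how to find them. We give an algorithm that finds them for deterministic Horn clause sets, the Turing-complete class on which Prolog's left-to-right search never has a choice. Its running time is polynomial in the size of the input and of the smallest resolution refutation without factoring. Its output is a run, with shared terms, of the calculus ICLF of Briefs and Weidenbach. If every clause has at most one negative literal, the bound holds against all resolution refutations and all ICLF runs in the free theory. We prove a corresponding result for deterministic piecewise affine programs, measured against constrained resolution with equivalence-preserving simplification. Unless $\mathrm{P}=\mathrm{NP}$, the guarantee is lost as soon as Prolog's search tree may have two nodes per level.
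\end{abstract}

\section{Introduction}
SMT solvers handle quantifiers by instantiation, and the clauses they learn are ground. Non-ground resolution can be exponentially more concise~\cite{NV}. To make this advantage available to SMT, Briefs and Weidenbach~\cite{BW} introduced the calculus ICLF, in which a ground trail guides resolution on non-ground clauses. They show that ICLF simulates resolution and several other calculi, and they leave the choice of instances, decisions and theory explanations to future work. These choices determine whether the advantage is realized. A simulation is handed a short proof, whereas a solver has to find one.

The natural guarantee to ask for is \emph{automatability}~\cite{BPR}: a running time polynomial in the size of the shortest proof. Unless $\mathrm{P}=\mathrm{NP}$, this is impossible already for propositional resolution~\cite{AM}. Non-ground learning, however, poses a search problem of its own. Even if there is only one ground derivation and each of its steps is forced, the derivation can be exponentially long. The solver then has to discover the few lemmas that shorten it, without having the time to go through it. We solve this problem for Horn clauses and factoring-free resolution.

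For example, consider a $k$-bit counter, given by the goal $\bot\leftarrow P(0,\dots,0)$, the fact $P(1,\dots,1)$ and the clauses
\[
C_i:\quad P(\bar x,0,1^i)\leftarrow P(\bar x,1,0^i)\qquad(0\le i<k),
\]
where exponents denote repeated arguments. Every unsatisfiable set of ground instances has more than $2^k$ elements. The clauses are applied in the order $C_0C_1C_0C_2C_0C_1C_0C_3\cdots$. Each repeated block of this word corresponds to a lemma. The block $C_0C_1C_0$ yields $P(\bar x,0,0)\leftarrow P(\bar x,1,1)$, and $O(k)$ such lemmas suffice for a refutation. Here the pattern is visible in the input. In general, it depends on the data and emerges only during the computation.

We call a Horn clause set \emph{deterministic} if its SLD derivation with leftmost selection never branches [Definition~\ref{def:det}]. For these sets, we find a refutation in time polynomial in the size of the input and of the smallest factoring-free refutation [Theorem~\ref{thm:auto}], and we turn it into a reasonable ICLF run [Theorem~\ref{thm:iclf}]. Terms in the output are shared. If moreover every clause has at most one negative literal, then no ICLF run in the free theory is more than polynomially smaller than our running time, however its choices are made [Corollary~\ref{cor:linear}].

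The proof has three parts. First, a short refutation makes the sequence of clause applications, the \emph{trace}, highly repetitive. Second, a repetitive word can be reconstructed from prefix tests in time polynomial in its compressed size. Third, by determinism, a prefix test is a unification problem. This problem is exponentially large, but the existence of a short refutation allows us to solve its positive instances with small lemmas. The algorithm needs no information about that refutation.

The method carries over to deterministic programs with affine updates and linear guards, where the benchmark is constrained resolution with equivalence-preserving simplification [Theorem~\ref{thm:affine}]. There it also supplies the non-ground theory explanations that ICLF needs. In the other direction, the search problem is NP-hard for three function-free clauses whose SLD tree has at most two nodes per level [Theorem~\ref{thm:hard}].

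Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:iclf} translates its result into ICLF, and Section~\ref{sec:arith} adds arithmetic. Section~\ref{sec:limits} examines the assumptions and compares the results with earlier work.

\section{Preliminaries}\label{sec:prelim}
Except in Section~\ref{sec:arith}, we work in first-order logic without equality, that is, in the \emph{free theory}. The signature contains a constant. A Horn clause is written $H\leftarrow B_1,\dots,B_k$ with an ordered body. A negative clause gets the head $\bot$, which we treat as an atom that occurs in no body. Throughout, $N$ is a finite set of non-empty Horn clauses without repeated literals, $\|N\|$ is its size, and $r$ is its maximal body length. We call $N$ \emph{linear} if $r\le1$.

A \emph{refutation} of $N$ is a sequence of clauses that ends in the empty clause, where each clause belongs to $N$ or is a binary resolvent of two earlier ones under a most general unifier (mgu). Bodies are sequences, so literals are neither factored nor merged. The \emph{length} $g$ of a refutation is its number of clauses. Its \emph{size} $s\ge g$ is its number of symbols, with all terms written out. Our algorithms store terms as directed acyclic graphs with maximal sharing, on which unification takes polynomial time~\cite{PW}. Applying an mgu to the terms of a unification problem does not increase their number of distinct subterms.

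A \emph{skeleton} is a finite ordered tree whose nodes are labeled with clauses of $N$. A node has one \emph{slot} per body atom, and each slot either holds a child or is a \emph{hole}. Take variable-disjoint copies of the labels and, for every edge, equate the body atom of the slot with the head of the child. The skeleton is \emph{consistent} if these equations are unifiable. Its \emph{summary} is then the clause, under their mgu, whose head is the head of the root and whose body lists the atoms at the holes. Disjoint parts of a skeleton share no variables. Hence consistency and summary can be computed from the summaries of the parts.

A skeleton is \emph{closed} if it has no holes. It is \emph{initial} if its root has head $\bot$ and no node follows a hole in preorder. Consistent initial skeletons are SLD derivations with leftmost selection. A closed one is called a \emph{proof tree}, and $N$ is unsatisfiable if and only if it has a proof tree~\cite{Lloyd}.

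\begin{definition}[Determinism]\label{def:det}
$N$ is \emph{deterministic} if, for every $n$, it has at most one consistent initial skeleton with $n$ nodes.
\end{definition}

It suffices, for instance, that the heads are pairwise non-unifiable and every body variable occurs in the head. The definition also admits programs in which one subgoal passes its results to the next. The usual encoding of a deterministic Turing machine is deterministic and linear.

For a node $u$ of a skeleton $t$, we write $\sub u$ for the subtree at $u$. If $v$ is a proper descendant of $u$, the \emph{context} $t[u,v)$ is $\sub u$ without $\sub v$. The \emph{left context} from $u$ to $v$ consists of the nodes of $\sub u$ that precede $v$ in preorder. In the summary of a left context, we keep only the body atom at the slot of $v$.

Positions in a word $w$ start at $0$, and $w[i..j)$ is the factor from position $i$ to position $j-1$. Let $\delta(w)$ be the least number such that, for all $k\ge1$, $w$ has at most $\delta(w)k$ distinct factors of length $k$. A \emph{straight-line program} (SLP) is an acyclic grammar with one rule $X\to a$ or $X\to YZ$ per nonterminal. We assume that all nonterminals are used. If $w$ has an SLP with $m$ rules, then $\delta(w)\le m$, since every factor of length at least two straddles the two halves of some rule. We use the following known facts.
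\begin{enumerate}
\item[(F1)] From an SLP with $m$ rules, an SLP with $O(m)$ rules for a specified factor can be computed in polynomial time. For two words given by SLPs, equality and the leftmost occurrence of one in the other can be computed in polynomial time; see~\cite{Jez}.
\item[(F2)] A \emph{parsing} divides a word into blocks, each of which is a letter or a copy of a specified factor lying entirely to its left. From a parsing of a word of length $n$ into $z$ blocks, an SLP with $O(z\log 2n)$ rules can be computed in polynomial time. A word that has an SLP with $m$ rules has a parsing into at most $m$ blocks~\cite{Rytter}.
\item[(F3)] A word of length at least $d+e$ with periods $d$ and $e$ has period $\gcd(d,e)$~\cite{FW}.
\end{enumerate}

Finally, we recall the part of ICLF~\cite{BW} that we need. A state contains a clause set, a set $G$ of ground instances $C\cdot\sigma$ that remember their origin $C$, and a trail of ground literals. Instantiate and InstanceDel add and remove instances; we apply them only on the empty trail. \theory-Atom makes a ground atom available for decisions. Decide, Propagate and Conflict act on $G$ as in CDCL. \theory-Propagate adds a literal that the trail entails modulo the theory, and Explain gives it a valid, possibly non-ground, clause as its reason. Resolve resolves one literal of the non-ground conflict clause with the non-ground reason of its complement on the trail. BacktrackFOL learns a non-empty conflict clause and may return to the empty trail, provided that the trail contains a decision.

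A run is \emph{reasonable} if it meets three conditions. Conflict has priority over decisions, propagations and theory conflicts. No decision falsifies an instance in $G$. After Conflict, the last trail literal is resolved away before backtracking.

\section{The Algorithm}\label{sec:alg}
In this section and the next, $N$ is deterministic and unsatisfiable.

\begin{lemma}[Unique Proof Tree]\label{lem:unique}
$N$ has exactly one proof tree $t$, and its consistent initial skeletons are the preorder prefixes of $t$. Under any ground solution of the equations of $t$, nodes with the same head have the same subtree.
\end{lemma}
\begin{proof}
Let $t$ be a proof tree. Its preorder prefixes are consistent and initial, so by determinism there are no others with at most $|t|$ nodes. A larger one would have $t$ as a prefix, which is impossible because $t$ is closed. If $u$ and $v$ have the same ground head, then replacing $\sub u$ by $\sub v$ gives a proof tree again. Hence $\sub u=\sub v$.
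\end{proof}

An unsatisfiable set of ground instances of $N$ yields a ground solution of $t$. It therefore has at least as many elements as $t$ has distinct subtrees. This is the cost that we want to avoid. The \emph{trace} of $N$ is the sequence of labels of $t$ in preorder. Our first aim is an SLP for the trace.

We begin with an arbitrary unknown word $w$ of length $n$ that is accessible through two oracles. $\Prefix(u)$ tells whether $u$ is a prefix of $w$. For a prefix $u$, $\Next(u)$ returns the following letter or reports that $u=w$. Algorithm~\ref{alg:replay} looks up the first time that the current stretch $u$ was seen, and repeats what happened then for as long as possible. All words are stored as SLPs.

\begin{algorithm}[ht]
\caption{\Replay}\label{alg:replay}
\begin{algorithmic}[1]
\State $p\gets\eps$; $u\gets\eps$
\While{$\Next(pu)$ returns a letter $a$}
  \State $u\gets ua$
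  \If{$u$ does not occur in $p$}
    \State $p\gets pu$; $u\gets\eps$\label{line:phrase}
  \Else
    \State $i\gets$ position of the leftmost occurrence of $u$ in $p$\label{line:search}
    \State $u\gets$ longest prefix $u'$ of $p[i..|p|)$ with $\Prefix(pu')$, by binary search\label{line:extend}
  \EndIf
\EndWhile
\State \Return $pu$
\end{algorithmic}
\end{algorithm}

The words appended in line~\ref{line:phrase}, and the final $u$ if it is non-empty, are the \emph{phrases} of $w$. They form a Lempel--Ziv factorization: every phrase except possibly the last is the shortest continuation that does not occur entirely to its left. Bounds of the following kind are known~\cite{RRRS,KNP}. We include a proof for this variant.

\begin{lemma}[Number of Phrases]\label{lem:phrases}
The number $z$ of phrases is $O(\delta(w)\log 2n)$. If $w$ has an SLP with $m$ rules, then $z\le m$.
\end{lemma}
\begin{proof}
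Fix a power of two $\ell$ and consider the phrases, other than the last, with length in $[\ell,2\ell)$. All but at most five of them start at a position $a$ with $3\ell\le a\le n-3\ell$. For such a phrase and $2\ell\le i<3\ell$, the window $w[a-i..a-i+5\ell)$ contains the phrase.

Suppose that the window also occurs $d\ge1$ positions earlier. If $d\ge2\ell$, the phrase occurs entirely to its left. If $d<2\ell$, then $w[a-i-d..a-i+5\ell)$ has period $d$. Shifting the phrase by the multiple of $d$ in $[2\ell,2\ell+d)$ again gives an occurrence entirely to its left. Both cases are impossible, so each window is a leftmost occurrence.

The phrases start at least $\ell$ positions apart, so all their windows start at different positions and are different words. Each phrase has $\ell$ windows, and there are at most $5\ell\delta(w)$ factors of length $5\ell$. Thus there are at most $5\delta(w)+5$ phrases for each $\ell$.

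For the second claim, take a parsing into at most $m$ blocks by (F2). By induction on $j$, the first $j$ phrases cover the first $j$ blocks.
\end{proof}

\begin{lemma}[Replay]\label{lem:replay}
\Replay{} returns an SLP for $w$ with $O(z\log2n)$ rules. Not counting the work of the oracles, it takes time polynomial in $z$ and $\log 2n$. Every oracle argument is a concatenation of two factors of $w$, each given by an SLP with $O(z\log2n)$ rules.
\end{lemma}
\begin{proof}
The word $pu$ is always a prefix of $w$, and each phrase consists of at most one copied block and one letter. By (F1) and (F2), it remains to bound the number of executions of line~\ref{line:search} for a fixed $p$.

Write $w=py$. In the $j$-th execution, let $k_j$ be the length of the word searched for, $i_j$ the position found, and $m_j$ the length of $u$ after line~\ref{line:extend}. Then $m_j$ is the length of the longest common prefix of $y$ and $p[i_j..|p|)$, and $k_j\le m_j<k_{j+1}$. The positions $i_j$ increase strictly, because each search word extends the previous one and does not occur at the previous position.

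Fix a power of two $\ell$ and consider the executions with $k_j\in[\ell,2\ell)$. A leftmost occurrence in $p$ contains the last position of some phrase, since a phrase without its last letter occurs earlier. So these $i_j$ lie in $2z$ intervals of $\ell$ positions each. We claim that no such interval contains three of them.

Otherwise, after renumbering, $i_1<i_2<i_3<i_1+\ell$ and $\ell\le m_1<m_2<m_3$. Put $d=i_2-i_1$ and $e=i_3-i_2$. The word $y[0..m_1)$ occurs at $i_1$ and $i_2$, so it has period $d$. Likewise, $y[0..m_2)$ has period $e$. As $d+e<m_1$, (F3) shows that $y[0..m_1)$ has period $c=\gcd(d,e)$. The word $y[0..m_2)$ repeats its first $e$ letters, and $c$ divides $e$. Hence it has period $c$, and therefore period $d$. It follows that
\[
p[i_1+m_1]=p[i_2+m_1-d]=y[m_1-d]=y[m_1],
\]
which contradicts the maximality of $m_1$. Summing over $\ell$ and over the phrases gives $O(z^2\log2n)$ executions in total.
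\end{proof}

Next, we describe what a short refutation implies about $t$. Fix any refutation of $N$, of length $g$ and size $s$. It is used only in the analysis. Each of its clauses $C$ is the summary of a skeleton $t_C$. For an input clause this is a single node, and a resolution step plugs one skeleton into a hole of another. The skeleton of the empty clause is $t$.

Undoing the inferences splits $t$ recursively into connected node sets, which we call \emph{pieces}. Each piece is a copy of some $t_C$, and the position of $C$ in the refutation is its \emph{type}. A piece with more than one node consists of an upper and a lower piece, joined by an edge that we call its \emph{seam}. Any two pieces are nested or disjoint, and pieces of the same type are split in the same way.

\begin{lemma}[Small Summaries]\label{lem:small}
The tree $t$ has at most $2^{g-1}$ nodes, and the trace has an SLP with at most $2g$ rules. Every subtree and every context of $t$ is a disjoint union of at most $2g+1$ pieces. The summary of every subtree, context and left context has at most $(2g+1)s$ distinct subterms.
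\end{lemma}
\begin{proof}
An inference at most doubles the largest number of nodes obtained so far. The holes of $t_C$ cut its preorder word into possibly empty blocks. The blocks of a resolvent arise from those of its parents by two concatenations, one on each side of the inserted skeleton. This gives the SLP.

A subtree or context is cut out of $t$ by removing at most two edges. The pieces that contain a given edge are nested and have different types, so there are at most $g$ of them. Splitting exactly the pieces that contain a removed edge leaves at most $2g+1$ pieces. Their summaries are clauses of the refutation. Unifying these along the connecting edges gives the bound for subtrees and contexts.

For the left context from $u$ to $v$, intersect it with each of the pieces that make up $t[u,v)$. A non-empty intersection $P'$ with a piece $P$ is connected and has the same root as $P$. A slot that connects $P'$ to another intersection or to $v$ is a hole of $P$. We need only the head of $P'$ and the atoms at these slots. The equations of $P'$ are among those of $P$, so these atoms generalize the corresponding atoms in the summary of $P$. They have at most $s$ symbols in total, and the same bound follows.
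\end{proof}

The \emph{letter} of an edge records the label of the parent, the number of the slot, and the contents of all other slots of the parent, each being a whole subtree or a hole. The \emph{word} of a downward path from $u$ to $v$ is the sequence of letters of its edges. It describes the context $t[u,v)$.

For a node $v$, let $\kappa(v)$ be the smallest piece that contains $\sub v$. If $v$ has children, the seam of $\kappa(v)$ lies in $\sub v$. The child of $v$ in the direction of this seam is its \emph{main child}, and the others are \emph{side children}. Thus:
\begin{quote}
$(*)$\quad The upper piece of $\kappa(v)$ contains $v$ and the subtrees of all side children of $v$, but it does not contain all of $\sub v$.
\end{quote}
A \emph{main path} is a downward path that enters only main children. The maximal main paths partition the nodes of $t$. This decomposition is modeled on parameter reduction for tree grammars~\cite{LMS}.

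\begin{lemma}[Paths]\label{lem:paths}
\leavevmode
\begin{enumerate}
\item Along the maximal main paths of $t$, there occur at most $g$ different sequences of subtrees.
\item The word $x$ of any downward path in $t$ satisfies $\delta(x)\le3g$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $y$ be the first node of a maximal main path, so $y$ is the root or a side child. If $y$ is a leaf, then $\kappa(y)=\{y\}$. Otherwise, $y$ is the highest node above the seam of $\kappa(y)$ whose subtree is contained in $\kappa(y)$. This is clear for the root and follows from $(*)$ for a side child. So the type of $\kappa(y)$ determines the position of $y$ in this piece. It also determines $\sub y$ and all main children in it, because $\kappa(v)\subseteq\kappa(y)$ for all $v$ below $y$.

(2) We first count the words of main paths $v_0,\dots,v_k$ for a fixed $k\ge1$. Let $P$ be the smallest piece that contains $X=t[v_0,v_k)$. If $P$ is a single node, its type determines the word. Otherwise, its seam lies in $X$, and one of two cases holds for some $i<k$.
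\begin{itemize}
\item The seam is the edge from $v_i$ to $v_{i+1}$.
\item The seam leads to, or lies below, a side child $c$ of $v_i$. By $(*)$, the upper piece of $\kappa(v_i)$ contains this seam, and hence contains $P$. So $\sub{v_i}\not\subseteq P$, whereas $\sub c\subseteq X\subseteq P$. Therefore $v_i$ is the lowest node above the seam whose subtree is not contained in $P$.
\end{itemize}
In each case, the type of $P$ determines the position of $v_i$ in $P$. Together with $i$, it determines $v_0,\dots,v_i$. It also determines, successively for $i\le j<k$, the slot of the main child of $v_j$. Indeed, if $\sub{v_j}\subseteq P$, then $\kappa(v_j)\subseteq P$. If not, this slot is the only one whose subtree is not contained in $P$. Hence the word is determined by the type, the case and $i$, which leaves at most $2gk$ possibilities.

An arbitrary downward path enters at most $g$ side children, because their subtrees are different and, by (1), only $g$ such subtrees exist. So at most $gk$ of its factors of length $k$ do not come from main paths.
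\end{proof}

We can now implement the prefix test. For non-linear clauses, it is not possible to attach a small summary to each nonterminal of an SLP for the trace: a factor of the trace may leave exponentially many subgoals pending. In fact, evaluating even a tree automaton on a tree given by an SLP for its preorder word is PSPACE-complete~\cite{GHLN}. We therefore use \Replay{} a second time, to regroup the word into contexts.

\begin{lemma}[Prefix Test]\label{lem:check}
There is an algorithm \Test{} that, given $N$ and an SLP with $m$ rules for a word $W$, decides whether $W$ is a prefix of the trace. If it is, \Test{} takes time polynomial in $\|N\|+s+m$. If $W$ is the whole trace, \Test{} also produces a refutation of length $O(rg^5)$ with shared terms.
\end{lemma}
\begin{proof}
\emph{Navigation.} Assume $W\ne\eps$, and give a clause with $k$ body atoms the weight $k-1$. The subtree that starts at position $i$ ends at the first position where the weights from $i$ on sum to $-1$. If there is no such position, the subtree has holes and extends to the end of $W$. We store the total weight and the minimal prefix weight of each nonterminal. Then ends of subtrees, and hence children, can be found in polynomial time, as in~\cite{GHLN}. Subtrees can be compared by (F1).

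We reject if the first clause does not have head $\bot$, or if its subtree ends before $W$ does. Otherwise, $W$ is the preorder word of an initial skeleton $t'$. By Lemma~\ref{lem:unique}, we have to decide whether $t'$ is consistent.

\emph{Regrouping.} A node of $t'$ whose subtree is closed and has $k$ nodes gets the \emph{rank} $\lfloor\log_2k\rfloor$. All other nodes get rank $\infty$. Ranks do not increase downwards, and a node has at most one child of its own rank. So the nodes of a subtree $\tau$ that have the rank of its root form a path, the \emph{rank path} of $\tau$.

We keep a table of distinct subtrees, which initially contains only $t'$. For each entry $\tau$, we run \Replay{} to obtain an SLP for the word of its rank path. Letters refer to subtrees by their table entries. A word $x$ of such letters describes a skeleton with a distinguished hole. Let $L_x$ and $R_x$ be the parts of its preorder word before and after this hole. SLPs for them are obtained from an SLP for $x$, using $L_{xy}=L_xL_y$ and $R_{xy}=R_yR_x$.

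The oracle $\Prefix(x)$ tests whether $\tau$ has a node at position $|L_x|$, whether this node has the rank of the root, and whether the preorder word of $\tau$ is $L_xMR_x$, where $M$ is the word of the subtree at this node. The test is correct because preorder words are parsed uniquely from the left and ranks are monotone. For rank $\infty$, note that all slots to the right of the path are holes, both in $\tau$ and in the letters of $x$, which were all returned by \Next{} earlier in the same run.

The oracle $\Next(x)$ inspects the children of the node at position $|L_x|$. It enters the subtrees of the children of smaller rank into the table, unless they are already present. It returns the letter of the edge to the remaining child, if there is one.

\emph{Evaluation.} We process the table by increasing rank. For each entry, we compute the summary of
\begin{enumerate}
\item[(i)] each letter, from its clause and the summaries of its subtrees,
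\item[(ii)] each nonterminal with a rule $X\to YZ$, from the summaries of $Y$ and $Z$,
\item[(iii)] the subtree at the last node of the rank path, from its clause and the summaries of its children,
\item[(iv)] the entry itself, from the summaries of its path word and of (iii).
\end{enumerate}
Atoms at holes of $t'$ occur in no equation and are dropped. The skeleton $t'$ is consistent if and only if all unifications succeed.

\emph{Running time.} Suppose that $t'$ is a prefix of $t$. The word of a path of finite rank is the word of a path in $t$. The word of the path of rank $\infty$ arises from such a word by replacing, in every letter, the subtrees to the right by holes. This does not increase $\delta$. By Lemmas~\ref{lem:small} and~\ref{lem:paths}, all these words have length below $2^g$ and $\delta\le3g$. By Lemmas~\ref{lem:phrases} and~\ref{lem:replay}, each run of \Replay{} takes polynomial time and returns $O(g^3)$ rules.

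Every table entry other than $t'$ is the closed subtree of a node $v$ whose parent has larger rank. If the parent has finite rank, both nodes have the same ranks in $t$. Then $v$ is the first node of its rank on its maximal main path. There are at most $g$ ranks in $t$, so Lemma~\ref{lem:paths}(1) leaves at most $g^2$ such entries. The path of rank $\infty$ has at most $3g$ distinct letters and one last node, so it contributes at most $(3g+1)r$ entries. Finally, everything computed in (i)--(iv) is the summary of a subtree, context or left context of $t$, or the head of such a summary. By Lemma~\ref{lem:small}, it has polynomial size.

If $t'=t$, no atoms are dropped, and the table has at most $g^2+1$ entries. There are $O(g^5)$ steps of the kinds (i)--(iv). Each consists of at most $r$ resolution inferences, and the last summary is the empty clause.
\end{proof}

\begin{theorem}[Automatability]\label{thm:auto}
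There is a deterministic algorithm with the following property. Let $N$ be a deterministic Horn clause set that has a factoring-free refutation of length $g$ and size $s$. Given only $N$, the algorithm takes time polynomial in $\|N\|+s$ and outputs a refutation of length $O(rg^5)$ with shared terms.
\end{theorem}
\begin{proof}
Run \Replay{} on the trace. Answer \Prefix{} by \Test{}, and answer \Next{} by trying all clauses of $N$. By Lemmas~\ref{lem:phrases} and~\ref{lem:small}, we have $z\le2g$ and $\log_2 2n\le g$. By Lemmas~\ref{lem:replay} and~\ref{lem:check}, some polynomial $q$ in $\|N\|+s$ bounds both the time spent outside \Test{} and the time of each call of \Test{} that answers yes.

Calls that answer no may take longer. We therefore make attempts with the budgets $b=1,2,4,\dots$. An attempt may spend $b$ steps outside \Test{}. A call of \Test{} that has not finished after $b$ steps is stopped and counted as no. The attempt succeeds when \Test{} accepts the word of a closed skeleton. This word is the trace, so \Test{} yields the required refutation. Once $b\ge q$, all answers are correct and the attempt succeeds. The total time is polynomial in $q$.
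\end{proof}

\section{Simulation in ICLF}\label{sec:iclf}
The search keeps its SLPs and tables outside the ICLF state. We now show that the lemmas it selects can be learned by conflict analysis, with the ground instances taken from the proof tree.

\begin{theorem}[Finding Short ICLF Runs]\label{thm:iclf}
Let $N$ be a deterministic Horn clause set that has a factoring-free refutation of length $g$ and size $s$. Given only $N$, a reasonable ICLF run that derives $\bot$ can be computed, with shared terms, in time polynomial in $\|N\|+s$. The run learns $O(g^5)$ clauses and uses no new symbols.
\end{theorem}
\begin{proof}
We carry out the steps (i)--(iv) of the final call of \Test{} in order, skipping those without an inference. Each step derives the summary of a subtree $\sub u$ or a context $t[u,v)$. It resolves an \emph{upper} clause with the summaries of $k\ge1$ \emph{lower} parts, whose roots we call $c_1,\dots,c_k$. Either all lower parts are subtrees, or $k=1$ and the lower part is $t[c_1,v)$.

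Choose a ground solution of $t$, and let $A_x$ be the ground head of node $x$. The atoms needed for one step can be computed in polynomial time. To do so, start from $t$ and undo only the steps that lead down to one occurrence of the present step, including that step itself. This divides $t$ into polynomially many parts with known summaries. Unify these summaries and map the remaining variables to a constant.

The subtrees at $u$, at $c_i$ and, if present, at $v$ have pairwise different sizes. For $c_i$ and $v$ in step (i), this holds because their ranks differ. In all other cases, one node is a proper ancestor of the other. By Lemma~\ref{lem:unique}, the atoms $A_u$, $A_{c_i}$ and $A_v$ are pairwise different. If $A_{c_i}=A_{c_j}$, the two lower parts are equal, and we use one instance for both.

Start with an empty trail and $G=\emptyset$. Instantiate the upper and lower clauses according to the ground solution. Decide $\neg A_u$, unless $u$ is the root, and decide $A_v$ in the case of a context. No instance becomes false, because each contains an undefined atom $A_{c_i}$. Now propagate the atoms $A_{c_i}$ from the lower clauses. The upper instance becomes false with the last propagation, and no instance is false before. Apply Conflict and resolve away all literals $\neg A_{c_i}$. These applications are reasonable.

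The resulting non-ground clause is the desired summary. Each reason has a single positive literal, so the factoring built into Resolve has no effect. ICLF also merges identical literals. Such literals are to be resolved with the same unit clause, and doing so once or twice gives the same result up to renaming.

If the summary is the empty clause, the run ends. Otherwise, the trail contains a decision. We apply BacktrackFOL to the empty trail and empty $G$ by InstanceDel.
\end{proof}

\begin{corollary}[Linear Clause Sets]\label{cor:linear}
Let $N$ be deterministic and linear. Consider any ICLF run in the free theory that derives $\bot$ from $N$. Let $g$ be $|N|$ plus its number of Resolve steps, and let $s$ be the total written-out size of $N$ and of its non-ground conflict clauses. Given only $N$, a reasonable run that derives $\bot$ and learns $O(g^2)$ clauses can be computed, with shared terms, in time polynomial in $s$. The same holds, with time polynomial in $\|N\|+s$, if $g$ and $s$ are the length and size of a resolution refutation in which factoring is allowed.
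\end{corollary}
\begin{proof}
In the free theory, there are no theory propagations and no theory conflicts. Theory lemmas are tautologies, which neither propagate nor become false. Hence all conflict clauses are derived from $N$ by resolution and factoring. They have at most one literal of each sign, so factoring never applies. In both settings, we obtain a refutation of length at most $g$ and size at most $s$.

The tree $t$ is a path, so every non-empty factor of the trace is a context or a subtree. By Lemmas~\ref{lem:replay} and~\ref{lem:small}, we can answer both oracles in polynomial time by computing one summary per nonterminal. \Replay{} returns $O(g^2)$ rules, because $z\le2g$. Each rule $X\to YZ$ is a step of kind (ii) or (iv), which we carry out as in Theorem~\ref{thm:iclf}.
\end{proof}

If, in addition, all body variables occur in the heads, the search has a direct reading as an instantiation heuristic. The summary of a non-empty proper prefix $p$ of the trace is a ground unit $\neg A$. For a non-empty factor $u$, $\Prefix(pu)$ holds exactly if the head of the lemma for $u$ matches $A$. Thus \Replay{} uses the history of the ground derivation to choose which lemma to build and match next.

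\section{Extension to Arithmetic}\label{sec:arith}
Let \theory{} be linear rational arithmetic with uninterpreted predicates. Sizes are now measured in bits. An \emph{affine program} over variables $\bar x=x_1,\dots,x_d$, with $d\ge1$, consists of one goal and of rules and facts, of the forms
\[
\bot\leftarrow P_0(\bar c),\qquad P(\bar x)\leftarrow\Lambda(\bar x),Q(f(\bar x)),\qquad P(\bar x)\leftarrow\Lambda(\bar x).
\]
Here $\bar c\in\mathbb{Q}^d$, the \emph{guard} $\Lambda$ is a conjunction of strict or non-strict linear inequalities, and the \emph{update} $f$ is an affine map. The program is \emph{deterministic} if at most one clause applies in each state reached from $P_0(\bar c)$. It is then \theory-unsatisfiable if and only if its execution reaches a fact. Let $w$ be the sequence of rules applied until then.

\emph{Constrained resolution} combines two rules with guards $\Lambda_1,\Lambda_2$ and updates $f_1,f_2$ into a rule with update $f_2\circ f_1$. The new guard may be any conjunction equivalent to $\Lambda_1(\bar x)\land\Lambda_2(f_1(\bar x))$. A rule and a fact are combined in the same way. A goal and a clause whose guard it satisfies give a new goal or the empty clause. Strengthening guards and splitting cases, both of which ICLF permits modulo \theory, are not part of this calculus.

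\begin{theorem}[Affine Programs]\label{thm:affine}
Let $N$ be a deterministic affine program that has a constrained resolution refutation of length $g$ and size $s$. Given only $N$, a reasonable ICLF run modulo \theory{} that derives $\bot$ and learns $O(g^2)$ clauses can be computed in time polynomial in $\|N\|+s$. If all updates are translations, the time is polynomial in $\|N\|+\delta(w)+\log(|w|+1)$, and hence in $\|N\|+g$.
\end{theorem}
\begin{proof}
As in Lemma~\ref{lem:small}, $|w|<2^g$, the word $w$ has an SLP with $O(g)$ rules, and every factor of $w$ is the composition of at most $2g+1$ rules of the refutation. So the update of a factor has polynomial size, and its guard is equivalent to a conjunction $\Lambda^*$ of at most $(2g+1)s$ inequalities.

We run \Replay{} on $w$ and compute a guard and an update for each nonterminal. After each composition, we use linear programming to delete, one at a time, the inequalities implied by the remaining ones. Let $\Lambda$ be the resulting guard. Each of its inequalities is an input inequality composed with the update of a factor, so it has polynomial size. By Helly's theorem, a finite family of convex sets in $\mathbb{R}^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection. Hence each inequality of $\Lambda^*$ follows from at most $d+1$ inequalities of $\Lambda$. Since $\Lambda$ is irredundant, it has at most $(d+1)(2g+1)s$ inequalities. The oracles are answered by comparing predicates and evaluating guards in the state reached so far. So the search takes polynomial time and returns $O(g^2)$ rules.

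If all updates are translations, every inequality has the linear part of an input inequality, and an irredundant guard contains at most one inequality per linear part. All numbers have size polynomial in $\|N\|+\log(|w|+1)$. Lemmas~\ref{lem:phrases} and~\ref{lem:replay} give the second time bound.

It remains to construct the run. We write each affine expression as $a_1x_1+\dots+a_dx_d+a_0$, including zero coefficients, and assume that the input has this form. For an SLP rule $X\to YZ$, we have the clauses
\[
C:\ P(\bar x)\leftarrow\Lambda_1(\bar x),Q(f_1(\bar x))\qquad\text{and}\qquad
D:\ Q(\bar y)\leftarrow\Lambda_2(\bar y),R(f_2(\bar y)),
\]
and we have to learn their simplified composition $E:\ P(\bar x)\leftarrow\Lambda(\bar x),R(f(\bar x))$. Let $\bar a$ be the numerals of the state at an occurrence of $X$ in $w$, computed from the updates along the SLP.

Instantiate $C$ at $\bar a$ and $D$ at the unevaluated terms $f_1(\bar a)$. Decide $\neg P(\bar a)$, $R(f(\bar a))$ and the atoms of $\Lambda(\bar a)$, using \theory-Atom where needed. Then use \theory-Propagate to add $R(f_2(f_1(\bar a)))$ and the undefined atoms of $\Lambda_1(\bar a)$ and $\Lambda_2(f_1(\bar a))$. Explain them by the valid non-ground clauses
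\[
R(f_2(f_1(\bar x)))\leftarrow R(f(\bar x))\qquad\text{and}\qquad K(\bar x)\leftarrow\Lambda(\bar x),
\]
where $K$ is the respective inequality. A terminating deterministic execution repeats no state, so $Q(f_1(\bar a))$ is still undefined and no instance is false. Propagate this atom from $D$, apply Conflict to $C$, and resolve away all propagated literals.

The first resolution step sets $\bar y=f_1(\bar x)$. The others only identify the variables of an explanation with $\bar x$, because every atom mentions all variables. By our convention on expressions, different inequalities have different instances at $\bar a$. The result is therefore $E$; if no inequality was explained, then $\Lambda_2$ is empty and $\Lambda=\Lambda_1$. We backtrack and empty $G$ as before.

Finally, instantiate the goal, the clause for $w$ if $w\ne\eps$, and the fact that ends the execution. Their guards are true ground inequalities and can be theory-propagated. Propagation then gives a conflict without decisions, from which Explain and Resolve derive $\bot$.
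\end{proof}

\begin{example}
An integer interval exchange divides $\{0,\dots,m-1\}$ into $k$ intervals and translates them so as to obtain a permutation. Suppose that $b$ lies on the orbit of $a$, with all numbers in binary. Split off $\{b\}$ as an interval of its own. Take the goal $\bot\leftarrow P(a)$, a fact for $\{b\}$, and one rule for every other interval.

If $x-1$ and $x$ visit different sequences of intervals during $\ell$ steps, then $x$ reaches a left endpoint at the first difference. Since the map is injective, there are at most $(k+2)\ell$ such sequences. Hence $\delta(w)\le k+2$ and $|w|<m$, and Theorem~\ref{thm:affine} finds a refutation in time polynomial in $k$ and $\log m$. Polynomial algorithms for such orbit problems are known from computational topology~\cite{AHT,Epp}. Here the bound is achieved by a procedure that knows nothing about interval exchanges.
\end{example}

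\section{Limits of the Approach}\label{sec:limits}
The smallest relaxation of Definition~\ref{def:det} already makes the search intractable. The proof uses the encoding of assignments by residues due to Stockmeyer and Meyer~\cite{SM}.

\begin{theorem}[Two Branches Are Hard]\label{thm:hard}
Consider the function-free linear sets $N$ of three clauses that have, for every $n$, at most two consistent initial skeletons with $n$ nodes. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm refutes all unsatisfiable sets of this kind in time polynomial in $\|N\|$ and the size of their smallest refutation.
\end{theorem}
\begin{proof}
Let $\varphi$ be a 3-CNF with $k$ variables, and let $p_1,\dots,p_k$ be the first $k$ primes. A number $j$ encodes the assignment in which variable $i$ is true if and only if $p_i$ divides $j$. Every assignment is encoded by some $j<p_1\cdots p_k$. Whether $j$ satisfies a clause $K$ of $\varphi$ depends only on $j$ modulo the product $m_K$ of at most three of the primes.

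Let $P$ have a block of $m_K$ arguments for each $K$. In the goal $\bot\leftarrow P(\bar c)$, position $e$ of block $K$ holds $1$ if $e$ satisfies $K$, and $0$ otherwise. The second clause is $P(\bar x)\leftarrow P(\bar x')$, where $\bar x'$ rotates each block of $\bar x$ one position to the left. The third is a fact with $1$ at position $0$ of each block and distinct variables elsewhere. This set has polynomial size.

A consistent initial skeleton consists of the goal, some number $j$ of rotations, and possibly the fact. So there are at most two with $n$ nodes. The fact applies if and only if $j$ satisfies $\varphi$. Thus $N$ is unsatisfiable if and only if $\varphi$ is satisfiable. In that case, repeated squaring of the rotation gives a refutation with $O(\log(p_1\cdots p_k))$ clauses, each of size $O(\|N\|)$. Running the supposed algorithm for polynomially many steps and checking its output would decide the satisfiability of $\varphi$.
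\end{proof}

For non-linear sets, excluding factoring is a real restriction of the benchmark.

\begin{example}
Consider the deterministic set with the clauses $Q_{i+1}(x)\leftarrow Q_i(a(x)),Q_i(b(x))$ for $0\le i<k$ and
\[
\bot\leftarrow Q_k(c),\quad Q_0(x)\leftarrow P(x),\quad P(a(x))\leftarrow P(x),\quad P(b(x))\leftarrow P(x),\quad P(c).
\]
With factoring, the lemmas $Q_i(x)\leftarrow P(x)$ give a refutation with $O(k)$ clauses. The proof tree has $2^k$ different subtrees of equal size at the calls of $Q_0$. By Lemma~\ref{lem:paths}(1), every factoring-free refutation has length at least $2^k$.
\end{example}

Several earlier lines of work are related to ours. Propositional clause learning simulates resolution under suitable choices~\cite{PD}, and random choices suffice for refutations of bounded width~\cite{AFT}. Ge and Juba~\cite{GJ} search for lifted refutations under a bound on their rank. Tabling~\cite{TS} reuses solved subgoals, which does not help on the counter from the introduction.

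Generalizing a stretch of a computation into a reusable rule is the idea of explanation-based generalization~\cite{KM}. Its closest recent form is the shortcut memoization of Kirisame et al.~\cite{Kir}, which learns non-ground multi-step rules and selects among them heuristically. Fr\"uhwirth~\cite{Fru} proves super-linear speedups by repeatedly unfolding a single linear recursive rule, given a problem-specific simplification. Transition power abstraction~\cite{TPA} and acceleration driven clause learning~\cite{ADCL} skip long executions of constrained Horn clauses. To our knowledge, none of these methods has a running time bound in terms of the smallest non-ground refutation.

The correspondence between proofs and grammars has been studied by Hetzl~\cite{Hetzl}, and the passage from tree grammars to SLPs for traversals is known~\cite{GHLN}. Fici, Prezza and Venturini~\cite{FPV} reconstruct a word phrase by phrase from few prefix queries, and \Replay{} follows this plan. Their running time is at least linear in the length of the word, which is exponential in our setting. Compressed suffix arrays~\cite{KK} offer another route to a statement like Lemma~\ref{lem:replay}. What we add is that unification of learned clauses can serve as the oracle, and that any short factoring-free refutation makes this oracle efficient, also under non-linear recursion.

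\section{Conclusion}
On deterministic Horn clauses, the savings of factoring-free resolution over instantiation can be obtained algorithmically, up to a polynomial and with shared terms. For deterministic linear clause sets in the free theory, this covers everything that ICLF can achieve. The information needed to choose the lemmas lies in the history of the derivation, which supports the idea of letting ground reasoning guide non-ground learning.

We have not optimized the polynomials, and we have not implemented the algorithm. Two theoretical questions remain open. The first is whether resolution with factoring is automatable on deterministic non-linear Horn clauses. The second is whether, for useful classes of arithmetic programs, one can also compete with proofs that strengthen guards or split cases.

\end{document}
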